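# Evolving Monotone Boolean Functions via Genetic Programming: The Price of a Tree Size Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Doerr, Lissovoi and Oliveto showed that a tree size limit can trap RLS-GP in a local optimum, and that allowing whole subtrees to be deleted removes this problem when the target is the conjunction of $n$ variables. We ask how generous the limit has to be when the target is an unknown function of conjunctions and disjunctions. The answer is essentially the square of the size of the truth table. Every limit $\ell\ge 4^{n-1}+n2^n$ gives finite expected runtime on every monotone target. In contrast, there are targets with polynomial-size formulas on which every limit $\ell\le 4^{n-O(\sqrt{n\log n})}$ gives infinite expected runtime. We then prove that the limit can be dropped, because subtree deletion controls bloat by itself. For any target and any training sets of at most $s$ rows, fixed or resampled, the expected average tree size over any number of iterations is $O(s^2(s+n)^2)$. Consequently, RLS-GP without a limit evolves every monotone target from its truth table in finite expected time.

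## 1 Introduction

Genetic Programming (GP) searches a space of syntax trees of variable size [10]. These trees tend to grow without becoming better, a phenomenon known as bloat, so implementations usually discard offspring that exceed a size limit. The limit is chosen before the solution is known. One would hope that any value comfortably above the size of the smallest solution is harmless.

Runtime analyses of GP began with trees that have no input/output behaviour [5]. Bloat has been bounded for two such problems, ORDER and MAJORITY [2]. For executable programs, it is known that conjunctions can be evolved efficiently from the minimal set of components, both by tree-based GP [11, 12] and by Cartesian GP [1].

Doerr, Lissovoi and Oliveto [3] gave the RLS-GP algorithm both AND and OR nodes, together with a limit $\ell$ on the number of leaves. They found that if only single leaves can be deleted, every limit leads to infinite expected runtime on the conjunction $\mathrm{AND}_n$. Once subtrees can be deleted, the limit $\ell=(1+c)n$ gives an expected runtime of $O(\ell n\log^2 n)$ for any constant $c>0$. Their journal version [4] extends this to disjunctions. These results are motivated by targets whose structure is unknown, but to our knowledge the operator has not been analysed on any other target.

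In this paper we ask which limits are *safe*, in the sense of giving finite expected runtime, if all we know is that the target can be written with AND and OR. We show that the linear limit which suffices for conjunctions is far from typical. Already on the read-once target
$$x_1\wedge x_2\wedge x_3\wedge x_4\wedge(x_5\vee x_6)\wedge\dots\wedge(x_{n-1}\vee x_n),$$
no limit up to $3\cdot2^{n/2-4}$ is safe. In general, the smallest limit that is safe for all targets is $4^{n-o(n)}$. This is nearly the square of the at most $n2^n$ leaves needed to write down any target, and it is required even by targets with formulas of polynomial size.

Afterwards we consider what the limit was meant to prevent. We prove that with subtree deletion the average tree size stays polynomial in the number of variables and training rows, however long the algorithm runs. This holds for every target, and also for resampled training sets and noisy labels. We know of no earlier size bound of this generality for a tree-based GP system without explicit bloat control. It implies that having no limit is safe for every monotone target. Removing the limit was left open in [3] for $\mathrm{AND}_n$. Our result settles the finiteness of the expected runtime for all targets, but does not give an efficient runtime bound.

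Our upper bound on safe limits uses a counting argument from circuit testing, where Hayes [7] showed that a fanout-free circuit with $L$ inputs needs at least $2\sqrt L$ tests. Following a pair of rows down a formula, as we do in Lemma 9, is the idea behind the Karchmer–Wigderson game [9]. Our lower bound adopts from [3] the strategy of exhibiting a reachable full tree that cannot be improved. The two main new ingredients are a family of irredundant formulas with $4^{n-o(n)}$ leaves, and a potential function that detects the dead code created by random insertions.

## 2 Preliminaries

A *tree* is a binary tree with inner nodes from $\{\mathrm{AND},\mathrm{OR}\}$ and leaves from $\{x_1,\dots,x_n\}$. We write $|X|$ for the number of leaves of $X$. Trees compute exactly the non-constant monotone functions, which we call *targets*. The least number of leaves of a tree computing $h$ is $\mathrm{size}(h)$.

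A *row* is an assignment to the variables, and a *training set* is a non-empty collection of labelled rows. The fitness $f(X)$ is the number of training rows on which $X$ differs from the label. The *runtime* is the number of iterations until $f(X)=0$.

We study RLS-GP with subtree deletion, as defined in [3]. Its first iteration replaces the empty tree by a random leaf. Every later iteration creates an offspring $X'$ of the current tree $X$ by one of the following three operations. All choices are uniform.

- **Insertion.** Choose a node $v$, a gate and a variable. Put the gate in the place of $v$, with $v$ and the variable as its children in random order.
- **Deletion.** Choose a node $v$ and replace its parent by its sibling. If $v$ is the root, nothing happens.
- **Substitution.** Choose a leaf and a variable, and relabel the leaf with the variable.

The offspring is accepted if $|X'|\le\ell$ and $f(X')\le f(X)$. We allow $\ell=\infty$.

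A node $v$ is *critical* on a row if flipping its value flips the output. Equivalently, at each proper ancestor of $v$, the child off the path to $v$ has value 1 if the gate is AND and value 0 if it is OR. All ancestors of a critical node are critical and have the same value as it. A *$c$-test* of $v$ is a row on which $v$ is critical and has value $c$. Two facts will be used throughout.

- Deleting a child of an AND node changes the output exactly on the 0-tests of that child. For a child of an OR node, the same holds with 1-tests.
- Relabelling a leaf from $\xi$ to $\eta$ changes the output exactly on those tests of the leaf on which $\xi\ne\eta$.

Finally, $[m]=\{1,\dots,m\}$, $\lg$ is the binary logarithm, and intervals contain integers only.

## 3 Complete truth table

We begin with the limits that are always safe. The argument works for any fixed training set labelled by a target. We may assume that it contains the all-zeros and all-ones rows, since every tree is correct on both.

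**Theorem 1.** *Let a fixed training set, labelled by a target $h$, have $p$ positive and $q$ negative rows. Then every finite limit $\ell\ge pq+\mathrm{size}(h)+1$ is safe. For the complete truth table, every finite limit $\ell\ge4^{n-1}+n2^n$ is safe.*

*Proof.* There are finitely many trees within the limit. It therefore suffices to find, from any of them, a sequence of accepted mutations that ends in an optimum.

We first show that if $|X|>pq$, some deletion is accepted. Two different leaves cannot share both a 1-test and a 0-test: the first would force their lowest common ancestor to be an AND, and the second would force it to be an OR. Hence some leaf $v$ has no 1-test among the positive rows or no 0-test among the negative rows. By duality, assume the former.

The all-ones row is then not a test of $v$, so $v$ has an OR ancestor. Let $u$ be the child of the lowest such ancestor on the path to $v$. Every 1-test of $u$ is a 1-test of $v$. Thus deleting $u$ changes the output only on negative rows, and only from 1 to 0, so it is accepted.

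We may now assume $|X|\le pq$. Let $H$ be a smallest tree for $h$, and let $x$ be a leaf of $X$. Insertions turn $x$ into $x\vee x$, then into $x\vee(x\wedge y)$ for a variable $y$ of $H$, and then, one leaf at a time, into $x\vee(x\wedge H)$. They change no output and respect the limit.

Next delete the outer $x$, and then repeatedly delete the sibling of $H$ until only $H$ remains. Each of these deletions changes the value at one position of the tree, and on each row it can only change this value to the correct label. By monotonicity, all of them are accepted.

For the complete truth table, $pq\le4^{n-1}$, and the disjunctive normal form gives $\mathrm{size}(h)<n2^n$. ∎

Our main result is that the base 4 cannot be improved, even for targets that have small formulas.

**Theorem 2.** *Consider RLS-GP with the complete truth table, and let $n$ be sufficiently large.*

1. *There is a target $h$ on $n$ variables with $\mathrm{size}(h)=O(n^4)$ on which the expected runtime is infinite for every $\ell\le4^{n-O(\sqrt{n\log n})}$.*
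2. *For every constant $\varepsilon\in(0,1)$, there is a target $h$ on $n$ variables with $\mathrm{size}(h)=O(n)$ on which the expected runtime is infinite for every $\ell\le(4-\varepsilon)^n$.*

To prove this theorem, we construct a function that has trees of every size in a huge range, none of which can be shrunk by neutral mutations. We then turn each of these trees into a trap.

In the following definitions, a function $g$ comes with a set of variables. Trees for $g$, and substitutions in them, use only these variables. A tree is

- *irredundant* if each leaf has a 0-test and a 1-test;
- *rigid* if it is irredundant and relabelling any leaf with a different variable changes its function;
- *stable* if it is irredundant and remains so under every sequence of substitutions that preserve its function.

Every deletion of a non-root node changes the function of an irredundant tree. Rigid trees are stable. Smallest trees are stable too, because a leaf lacking a 0-test or a 1-test could be replaced by a constant and simplified away. Let $\mathrm{Spec}(g)$ be the set of leaf counts of stable trees for $g$. Its minimum is $\mathrm{size}(g)$.

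We also note that
$$\mathrm{size}(g\wedge g')\ge\mathrm{size}(g)+\rho \tag{1}$$
if $g'$ is a target that depends on $\rho$ variables, none of which belongs to $g$. Indeed, each of them occurs in any tree for $g\wedge g'$, and setting them to 1 leaves a tree for $g$.

**Lemma 3.** *If $Y_1$ and $Y_2$ are stable trees for functions $g_1$ and $g_2$ on disjoint sets of variables, then $Y_1\wedge Y_2$ is stable. In particular, $\mathrm{Spec}(g_1\wedge g_2)\supseteq\mathrm{Spec}(g_1)+\mathrm{Spec}(g_2)$.*

*Proof.* A test of a leaf of $Y_1$ extends to a test in $Y_1\wedge Y_2$ by setting all variables of $g_2$ to 1. The extended 0-test shows that relabelling this leaf with a variable of $g_2$ changes the function. Relabelling it with a variable of $g_1$ preserves $g_1\wedge g_2$ only if it preserves $g_1$. The same holds for $Y_2$. So the tree is irredundant, and every function-preserving substitution yields another conjunction of stable trees for $g_1$ and $g_2$. ∎

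**Lemma 4.** *Suppose that $\mathrm{Spec}(g)\supseteq[\mathrm{size}(g),K]$. Let $w_1,\dots,w_4$ be new variables, and let*
$$h=w_1\wedge w_2\wedge g\wedge(w_3\vee w_4).$$
*Then RLS-GP with the complete truth table has infinite expected runtime on $h$ for every $\ell\le K+2$.*

*Proof.* If $\ell<\mathrm{size}(g)+2$, then by (1) no tree within the limit computes $h$. Otherwise, let $Y$ be a stable tree for $g$ with $\ell-2$ leaves. By Lemma 3, $X=w_1\wedge(w_2\wedge Y)$ is a stable tree for $g'=w_1\wedge w_2\wedge g$, and it has exactly $\ell$ leaves.

With positive probability the run passes through
$$w_2,\quad w_2\vee w_2,\quad w_2\vee(w_2\wedge y),\quad\dots,\quad w_2\vee(w_2\wedge Y),\quad w_2\wedge Y,\quad X,$$
where $y$ is grown into $Y$ by insertions. These trees respect the limit. They compute $w_2\ge w_2\wedge g\ge g'\ge h$, so every step is accepted, and none of them computes $h$.

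It remains to show that the run stays among the stable trees for $g'$ with $\ell$ leaves. Insertions into such a tree violate the limit. For the other mutations, divide the truth table into groups of four rows that differ only in $w_3,w_4$. The number of errors in a group depends on the output as follows.

| | output 1 | output 0 | output $w_3$ or $w_4$ |
|---|---|---|---|
| group with $g'=1$ | 1 | 3 | 1 |
| group with $g'=0$ | 4 | 0 | 2 |

Consider a deletion, or a substitution by a variable of $g'$, that changes the function. It negates the output on at least one whole group and leaves all other groups unchanged, so it is rejected. Relabelling a leaf with $w_3$ or $w_4$ makes the output equal to that variable on the groups where the leaf is critical, and changes nothing elsewhere. This never lowers the error of a group, and it raises the error on the group of a 0-test, so it is rejected as well.

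The only accepted changes are function-preserving substitutions, and they maintain stability. ∎

The distributive law provides a first supply of stable trees. Let $\pi_0=y_0$ and $\pi_j=(y_j\vee y_j')\wedge\pi_{j-1}$. Let $P_j$ be the conjunction of $\pi_j$ with a copy of $\pi_1$ on new variables. It is a read-once function of $2j+4$ variables.

**Lemma 5.** $\mathrm{Spec}(P_j)\supseteq[2j+4,\ 3\cdot2^j+2]$.

*Proof.* Define *expansions* recursively. The only expansion of $\pi_0$ is $y_0$. The expansions of $\pi_j$ are the trees
$$(y_j\vee y_j')\wedge Y\qquad\text{and}\qquad(y_j\wedge Y)\vee(y_j'\wedge Y'),$$
where $Y$ and $Y'$ are expansions of $\pi_{j-1}$.

We claim that every expansion is rigid. Fix a leaf and select one variable from each pair $\{y_i,y_i'\}$ as follows. From the pair of the leaf, select its label. If the path to the leaf passes through a branch $y_i\wedge Y$ or $y_i'\wedge Y'$, select the variable of that branch. Make the remaining selections arbitrarily.

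Setting exactly $y_0$ and the selected variables to 1 gives a 1-test. Setting only the pair of the leaf to 0 gives a 0-test; for a leaf $y_0$, set only $y_0$ to 0. The other variable of the leaf's pair is 0 in the 1-test, and every variable outside the pair is 1 in the 0-test. This proves the claim.

The leaf counts of the expansions satisfy $S_0=\{1\}$ and $S_{j+1}=2+(S_j\cup(S_j+S_j))$. So $\min S_j=2j+1$ and $\max S_j=3\cdot2^j-2$. Since $2\min S_j\le\max S_j+2$, induction shows that consecutive elements of $S_j$ differ by at most 2. As $S_1=\{3,4\}$, the set $S_j+S_1$ is the stated interval, and Lemma 3 applies. ∎

Applying Lemma 4 to $g=P_{n/2-4}$ gives the example from the introduction.

**Corollary 6.** *For even $n\ge8$, RLS-GP with the complete truth table has infinite expected runtime on $x_1\wedge x_2\wedge x_3\wedge x_4\wedge(x_5\vee x_6)\wedge\dots\wedge(x_{n-1}\vee x_n)$ for every $\ell\le3\cdot2^{n/2-4}+4$.*

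To approach $4^n$, we use the same variables twice: once to distinguish about $2^n$ branches of OR nodes, and again to distinguish about $2^n$ branches of AND nodes inside each of them.

Let $d=2k$, let $\mathcal K$ be the family of $k$-element subsets of $[d]$, and let $M=|\mathcal K|\ge2^d/(d+1)$. For a parameter $m$, we use the following variables:

- a single variable $x_0$;
- *blocks* $z^1,\dots,z^{m+2}$ of $d$ variables each;
- *switches* $\lambda_{a,c}$ and $\mu_{a,c}$, for $a\in[m]$ and $c\in\{0,1,2\}$.

For $a\in[m]$ and $i\in[d]$, define the six-leaf *gadgets*
$$\alpha^a_i=\bigwedge_{c=0}^2\big(\lambda_{a,c}\vee z^{a+c}_i\big),\qquad \beta^a_i=\bigvee_{c=0}^2\big(\mu_{a,c}\wedge z^{a+c}_i\big).$$
Here and below, the bracketing of iterated gates is arbitrary.

If exactly one of the three switches of $\alpha^a$ is 0, then the vector $\alpha^a$ equals the corresponding block, and we say that it *reads* that block. If all three are 1, it is all-ones. Dually, $\beta^a$ reads a block if exactly one of its switches is 1, and it is all-zeros if all three are 0.

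After any two blocks have been set aside, the $a$-th remaining block has index $a$, $a+1$ or $a+2$. This gives the following property.

**(R)** The vectors $\alpha^1,\dots,\alpha^m$ can be given arbitrary values by letting them read distinct blocks, while avoiding any two prescribed blocks. The same holds for $\beta^1,\dots,\beta^m$.

For $I\in\mathcal K$, define the *term* $T^a_I=\bigwedge_{i\in I}\alpha^a_i$ and the *clause* $C^a_I=\bigvee_{i\in I}\beta^a_i$. A *level* is placed on top of a function that is computed by trees $Y$ and $Y_I$. It has one of two equivalent forms.

| | factored | expanded |
|---|---|---|
| level of $\alpha^a$ | $\big(\bigvee_{I\in\mathcal K}T^a_I\big)\wedge Y$ | $\bigvee_{I\in\mathcal K}(T^a_I\wedge Y_I)$ |
| level of $\beta^a$ | $\big(\bigwedge_{I\in\mathcal K}C^a_I\big)\vee Y$ | $\bigwedge_{I\in\mathcal K}(C^a_I\vee Y_I)$ |

A *tower* consists, from the root downwards, of levels of $\alpha^1,\dots,\alpha^m,\beta^1,\dots,\beta^m$, ending in leaves $x_0$. Each occurrence of a level may have either form. All towers compute the function
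$$G=\bigwedge_{a=1}^m\big[\alpha^a\text{ has at least }k\text{ ones}\big]\wedge\Big(x_0\vee\bigvee_{a=1}^m\big[\beta^a\text{ has at least }k+1\text{ ones}\big]\Big).$$

**Lemma 7.** *Every tower is rigid.*

*Proof.* Fix a leaf with label $\xi$. We construct both kinds of tests for it, and show that every variable $\eta\neq\xi$ is 0 in some 1-test or 1 in some 0-test.

The path to the leaf determines sets $I_a\in\mathcal K$ for the levels of $\alpha^a$, and $J_a\in\mathcal K$ for the levels of $\beta^a$. For each level, take the index of the term or clause containing the leaf, or the index of the expanded branch through which the path passes. If there is neither, choose arbitrarily. With $\chi$ denoting indicator vectors, consider two patterns of gadget values:
$$\text{pattern 1: }\ \alpha^a=\chi(I_a),\ \beta^a=\mathbf 0;\qquad\text{pattern 0: }\ \alpha^a=\mathbf 1,\ \beta^a=\mathbf 1-\chi(J_a).$$
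In pattern 1, only the selected term of each level is true, and all clauses are false. In pattern 0, all terms are true, and only the selected clause of each level is false.

A level following either pattern outputs the value of the function beneath it. Moreover, suppose that a level follows pattern $c$ and that the function beneath it has value $c$. Inspecting the four forms shows that if the root of the level is critical, then so is the subtree $Y$ or $Y_I$ entered by the path.

*Leaves in a gadget $\beta^a_i$.* The gadget lies in the clause $C^a_J$, where $J=J_a$. Set $x_0=0$, so that in both patterns the function beneath this level is 0.

In pattern 0, the gadget is critical with value 0. Now take pattern 1, but change $\beta^a$ to $\mathbf 1-\chi(J\setminus\{i\})$. Every other set in $\mathcal K$ has an element outside $J$, so all clauses of this level are true. Our gadget is the only true member of $C^a_J$, so it is critical with value 1.

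We realise these two situations by rows. The leaf belongs to a pair $\mu_{a,c}\wedge z^b_i$ with $b=a+c$.

- *1-tests.* Choose any block $b'\ne b$. By (R), give the $\alpha$'s their pattern 1 values while avoiding blocks $b$ and $b'$. Set $z^b=\mathbf 1-\chi(J\setminus\{i\})$ and $z^{b'}=\mathbf 0$. Set $\mu_{a,c}=1$ and all other $\mu$'s to 0. Both leaves of the pair are critical with value 1.
- *0-test for $\xi=z^b_i$.* Set all $\lambda$'s to 1. For every $a'\in[m]$, let $\beta^{a'}$ read its pattern 0 value from block $a'+c$. Then $\mu_{a,c}=1$ and $z^b=\mathbf 1-\chi(J)$, and the leaf is critical with value 0.
- *0-test for $\xi=\mu_{a,c}$.* Set all $\lambda$'s to 1. By (R), give the $\beta$'s their pattern 0 values while avoiding block $b$, and set $z^b=\mathbf 1$. Then $\mu_{a,c}=0$, and the leaf is critical with value 0.

The following variables are 0 in one of the 1-tests: $x_0$, every $\mu$ except $\mu_{a,c}$, every variable of a block other than $b$, and $z^b_j$ for $j\in J\setminus\{i\}$. The remaining variables $\eta\ne\xi$ are the $\lambda$'s, the $z^b_j$ with $j\notin J$, and the other member of the pair. All of these are 1 in the 0-test.

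*Leaves in a gadget $\alpha^a_i$.* The same argument applies after exchanging 0 with 1, $\alpha$ with $\beta$, $\lambda$ with $\mu$, and terms with clauses. This exchange swaps the two patterns.

*Leaves $x_0$.* Pattern 1 with $x_0=1$ gives a 1-test. By (R), it can be realised with all $\mu$'s and any prescribed block equal to 0. Pattern 0 with $x_0=0$ gives a 0-test, which can be realised with all $\lambda$'s equal to 1. ∎

It remains to close the gaps between the sizes of the towers.

*Proof of Theorem 2.* The fully factored tower has $L_0=6mMd+1$ leaves. The fully expanded tower contains $M^{2m}$ copies of $x_0$. Pass from the first to the second by expanding one occurrence of a level at a time, from the top down. Each step replaces a fully factored subtree by $M$ copies of it, so it adds fewer than $ML_0$ leaves.

By Lemma 7, all these leaf counts belong to $\mathrm{Spec}(G)$, and so does $\mathrm{size}(G)\le L_0$. Hence $\mathrm{Spec}(G)$ contains an increasing sequence from $\mathrm{size}(G)$ to at least $M^{2m}$ whose gaps are at most $ML_0$.

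Let $j=\lceil\lg(ML_0)\rceil=O(d+\log m)$. The interval in Lemma 5 contains at least $2^j\ge ML_0$ integers. Given $n$ and $d$, choose $m$ maximal such that $G$, $P_j$ and $w_1,\dots,w_4$ together use at most $n$ variables. Let $g$ be the conjunction of $G$, $P_j$ and the leftover variables. Lemma 3 and (1) give
$$\mathrm{Spec}(g)\supseteq[\mathrm{size}(g),M^{2m}].$$
By Lemma 4, we obtain a target $h$ on $n$ variables for which no $\ell\le M^{2m}$ is safe.

The choice of $m$ gives $n=m(d+6)+O(d+\log n)$, and therefore
$$\lg M^{2m}\ge2m\big(d-\lg(d+1)\big)=2n-O\Big(\frac{n\log d}{d}+d+\log n\Big).$$
For the second claim, take $d$ to be a sufficiently large even constant. Then $L_0=O(n)$, and so $\mathrm{size}(h)=O(n)$.

For the first claim, take $d=\Theta(\sqrt{n\log n})$. Valiant [13] proved that the majority of $d$ variables has AND/OR formulas of size $O(d^{5.3})$. By fixing variables, the same bound holds for the two threshold functions in $G$. Thus $\mathrm{size}(h)=O(md^{5.3}+n)=O(n^4)$. ∎

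The quadratic dependence on the number of rows also holds for small training sets. Given $s\le2^n$, apply the construction to $\lfloor\lg s\rfloor$ variables and let every other variable repeat the value of $w_3$. This yields a fixed training set of at most $s$ rows on which no limit up to $s^{2-o(1)}$ is safe, while Theorem 1 guarantees safety from $O(s^2)+\mathrm{size}(h)$ on.

## 4 Arbitrary training sets without a size limit

The traps above work only because insertions are rejected, which suggests removing the limit. With leaf-only deletion, trees could then grow indefinitely. For $n=1$, for instance, every mutation is accepted, and the size performs an unbiased random walk. We show that this cannot happen with subtree deletion.

In this section, each iteration may use a different training set, with arbitrary labels. The set may depend on the past, but is chosen before the mutation is drawn. Parent and offspring are compared on the same set. The run continues even after an optimum is found, and $X_t$ denotes the tree after $t$ iterations.

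**Theorem 8.** *If every training set has at most $s$ rows, then for every $\ell\le\infty$ and every $T\ge1$,*
$$E\Big[\frac1T\sum_{t=1}^T|X_t|\Big]=O\big(s^2(s+n)^2\big),$$
*where the implied constant is absolute.*

The difficulty is that a large tree need not shrink in expectation. In a long chain of gates with leaves attached, insertions can lengthen the chain as fast as deletions shorten it. However, this balance requires almost all insertions along the chain to be accepted. The chain then acquires both an AND with some variable $x_i$ and an OR with the same $x_i$, and everything below them becomes dead code. Our potential function captures this dichotomy.

We may assume $n\ge32$. Otherwise, replace each variable by 32 copies that agree on every row. Up to the names of the copies, this does not alter the process.

Fix the current tree and training set. A non-root node is *removable* if deleting it changes no output on the training set. Such a deletion is always accepted, and this is the only property of selection that we use.

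For a node $v$, let $v_0,\dots,v_r=v$ be the path from the root, and let $u_j$ be the sibling of $v_j$. *Step $j$* leads from $v_{j-1}$ to $v_j$, and its gate is that of $v_{j-1}$. If $u_j$ is a leaf $x_i$, then step $j$ carries the *tag* consisting of its gate and the index $i$. There are $2n$ possible tags. We define

- $\Gamma(v)$, the set of tags on the path;
- $\delta(v)=r-|\Gamma(v)|\ge0$;
- $\kappa(v)$, the number of removable nodes among $v_1,\dots,v_r$.

**Lemma 9.**

1. *For every node $v$, at most $s$ of $u_1,\dots,u_r$ are not removable.*
2. *For every node $v$, $|\Gamma(v)|\le n+1+\kappa(v)$.*
3. *At most $2^{K}s^2D^2$ nodes have depth less than $D$ and $\kappa(v)<K$.*

*Proof.* For (1), suppose that $u_j$ is not removable. Then some training row is a 0-test of $u_j$ if the gate is AND, or a 1-test if it is OR. On this row $v_{j-1}$ is critical and $v_j$ is not. A row can have this property for only one $j$.

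For (2), assume $|\Gamma(v)|>n$, and let $j$ be the step at which the $(n+1)$-st distinct tag appears. The first $j$ steps carry both $(\mathrm{AND},i)$ and $(\mathrm{OR},i)$ for some $i$. For $v_j$ to be critical, $x_i$ would have to be both 1 and 0. So $v_j$ is never critical, and $v_{j+1},\dots,v_r$ are removable. Hence $\kappa(v)\ge r-j\ge|\Gamma(v)|-n-1$.

For (3), we encode $v$. Let $j_0$ be the last AND step that leads to a non-removable node, and let $b_0$ be a training row that is a 0-test of $v_{j_0}$. If there is no such step, take $j_0=0$ and any training row. At every AND step $j\le j_0$, the node $v_j$ is the only child with value 0 on $b_0$. Define $j_1$ and $b_1$ dually for OR steps.

All other steps lead to removable nodes, so their directions form a binary word of length less than $K$. From $(j_0,b_0,j_1,b_1)$ and this word we recover $v$ by walking down from the root. We use $b_0$ at AND steps up to $j_0$, $b_1$ at OR steps up to $j_1$, and the next letter at every other step. We stop when a leaf is reached, or when a letter is needed and none is left. There are at most $2^Ks^2D^2$ encodings. ∎

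Let $N$ be the number of nodes of the current tree, and define
$$A=128(s+18n+256),\qquad\varphi(\delta)=\Big(1+\frac\delta A\Big)^{128},\qquad\Phi=\sum_v\varphi(\delta(v)),\qquad\Psi=N\Phi.$$
These quantities depend on the tree alone, and not on the training set. Primes denote their values after one iteration.

**Lemma 10.** *There is a number $B=O(s^2(s+n)^2)$ such that, for every tree and every training set of at most $s$ rows, $E[\Psi'-\Psi]\le B-N$.*

*Proof.* Call $3N$ times the probability of an event its *rate*. A deletion at a given node is proposed at rate 1. So is an insertion at a given node, and its gate and variable form a uniformly random tag. A substitution at a given leaf is proposed at rate $N/|X|<2$.

Fix a node $v$. Write $\delta=\delta(v)$, $\theta=|\Gamma(v)|/(2n)$ and $x=128/(A+\delta)\le1/256$. Then
$$\varphi(\delta+1)\le(1+x+x^2)\varphi(\delta),\qquad\varphi(\delta-1)\le(1-x+x^2)\varphi(\delta).$$
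We attribute to $v$ the change of its own weight $\varphi(\delta(v))$, and the weight of the nodes created by an insertion at $v$.

*New nodes.* An insertion at $v$ creates two nodes, each of weight at most $\varphi(\delta+1)\le\frac32\varphi(\delta)$. This happens at rate at most 1.

*Removal.* The node $v$ disappears at rate at least $\kappa(v)$.

*Increase of $\delta(v)$.* One mutation increases $\delta(v)$ by at most 1, and there are only two ways for this to happen.

- An insertion at one of $v_0,\dots,v_r$ uses a tag already in $\Gamma(v)$. The rate is at most $(r+1)\theta\le\theta\delta+2n+1$.
- An insertion or substitution hits a leaf $u_j$ whose step is the only one carrying its tag. There are at most $2n$ such leaves, so the rate is at most $6n$.

Deletions never increase $\delta(v)$. Deleting $u_j$ removes one step and at most one tag, and a deletion strictly below $u_j$ can only add a tag. The total rate of increase is therefore at most $\theta\delta+9n$.

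*Decrease of $\delta(v)$.* At least $\delta$ steps are not the sole carrier of a tag. Deleting $u_j$ at such a step lowers $\delta(v)$ by 1. By Lemma 9(1), this happens at rate at least $\delta-s$.

Divided by $\varphi(\delta)$, the contribution of $v$ to $3N\,E[\Phi'-\Phi]$ is thus at most
$$\begin{aligned}
&3-\kappa(v)+(\theta\delta+9n)(x+x^2)-(\delta-s)(x-x^2)\\
&\qquad\le3-\kappa(v)-(1-\theta)\delta x+(2\delta x+18n+s)x\\
&\qquad\le4-\kappa(v)-(1-\theta)\delta x.
\end{aligned}\tag{2}$$
The last inequality uses $\delta x\le128$ and $x\le1/(s+18n+256)$.

If $\kappa(v)\ge16$, then (2) is at most $-12$. If $\kappa(v)<16$, then Lemma 9(2) and $n\ge32$ give $\theta\le3/4$. If in addition $\delta\ge A$, then $\delta x\ge64$, and (2) is again at most $-12$.

The remaining nodes have $\kappa(v)<16$ and $\delta<A$, and for them (2) is at most 4. Their depth is less than $A+2n<2A$, and each has weight at most $2^{128}$. By Lemma 9(3), their total weight is at most $W=2^{146}s^2A^2$. Summing over all nodes gives
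$$3N\,E[\Phi'-\Phi]\le-12\Phi+16W.$$

Finally, $N$ grows only through an insertion, which has probability at most $1/3$ and adds two nodes. An insertion multiplies each old weight by at most $1.01$, and creates two nodes of weight at most $1.01\Phi$ each. So $\Phi'\le4\Phi$ in this case. It follows that
$$E[\Psi'-\Psi]\le N\,E[\Phi'-\Phi]+\tfrac13\cdot2\cdot4\Phi\le-\Phi+6W.$$
As $\Phi\ge N$, the lemma holds with $B=6W$. ∎

*Proof of Theorem 8.* Let $N_t$ and $\Psi_t$ refer to $X_t$, so that $\Psi_1=1$. Summing Lemma 10 over $T$ iterations gives
$$0\le E[\Psi_{T+1}]\le1+BT-\sum_{t=1}^TE[N_t].$$
The claim follows from $|X_t|\le N_t$. ∎

The proof assumes no relation between the values of different terminals. Theorem 8 therefore also holds for the functionally complete system of [4], whose terminals include the negated variables.

The same drift shows that $\ell=\infty$ is safe, by the argument underlying Foster's criterion [6].

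**Theorem 11.** *For every target and every fixed training set labelled by it, including the complete truth table, RLS-GP without a size limit has finite expected runtime.*

*Proof.* Let $\mathcal C$ be the finite set of trees with at most $B+1$ nodes. Outside $\mathcal C$, Lemma 10 gives $E[\Psi'-\Psi]\le-1$. By the additive drift theorem [8], the expected time to enter $\mathcal C$ from a tree $X$ is at most $\Psi(X)$.

The proof of Theorem 1 shows that an optimum is reachable from every tree. As $\mathcal C$ is finite, there are $\tau$ and $\epsilon>0$ such that, from each tree in $\mathcal C$, an optimum is found within $\tau$ iterations with probability at least $\epsilon$.

After a failed attempt the tree has at most $B+1+2\tau$ nodes. So the expected time to return to $\mathcal C$ is bounded by a number that depends only on the instance. The expected number of attempts is at most $1/\epsilon$, which proves the theorem. ∎

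## 5 Conclusion

We determined how large a tree size limit must be for RLS-GP with subtree deletion to have finite expected runtime on every monotone target. With the complete truth table, the threshold lies between $4^{n-O(\sqrt{n\log n})}$ and $4^{n-1}+n2^n$, and knowing that the target has a linear-size formula does not improve the base 4. Without a limit there are no traps, and the average tree size is bounded by a fixed polynomial in the numbers of rows and variables.

These results have limitations. Like the corresponding result of [3] for leaf-only deletion, Theorem 2 shows only that a trap is reached with positive probability. The probability given by our proof is tiny, so restarts may avoid these traps. Theorems 1 and 11 establish finiteness and not efficiency. In Theorem 8 the constant is very large, and we do not claim that the exponent is optimal.

It would be interesting to know whether a generous limit can trap the algorithm with constant probability, and whether the dependence on $s$ in Theorem 8 can be reduced from quartic to quadratic. A further question is which targets, besides conjunctions and disjunctions, admit safe limits of polynomial size.
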